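# Bits Versus Approximation in Deletion-Robust Submodular Maximization with Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust algorithm summarizes a data set so that a good solution can be recovered after an adversary deletes $r$ elements. For submodular maximization under $d$ knapsack constraints, Cui, Han, and Huang obtain ratio $\Omega(1/d)$ from $\tilde{\mathcal O}(k+r)$ elements, where $k$ bounds the size of a feasible set. With their weights, these elements occupy $\tilde{\mathcal O}(d(k+r))$ bits. We ask how many bits ratio $1/\alpha$ requires when weights are integers and the output must always be feasible.

For $k\ge C\alpha\log 2d$ and $r\ge C\alpha^2\log 2d$, where $C$ is an absolute constant, we prove that $\Omega((k+rd)/\alpha)$ bits are needed against an adaptive adversary and $\tilde\Omega(k/\alpha+rd/\alpha^2)$ against an oblivious one. For $C\log 2k\le\alpha\le d$, offline exponential-time algorithms match both bounds up to polylogarithmic factors. The algorithm for the adaptive case meets the budgets exactly for arbitrary weights. The one for the oblivious case needs either small weights or a $(1+\epsilon)$ budget violation. At $\alpha=\Theta(d)$, a single-pass algorithm matches the oblivious bound with neither assumption. Thus, in this range of $k$ and $r$, the optimal summary for ratio $\Theta(1/d)$ against an oblivious adversary has $\tilde\Theta((k+r)/d)$ bits.

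## Introduction

Many selection tasks maximize a submodular utility while sharing several limited resources. Items may become unavailable after the data have been processed, for example because a user withdraws them. Deletion-robust algorithms prepare for this in two stages. The first writes a small summary. The second learns which elements were deleted and builds a solution from the summary.

Cui, Han, and Huang (2024) study this problem under $d$ knapsack constraints and call it the **RSK** problem. Their streaming algorithm has ratio $1/(2+2d)-\epsilon$ for monotone objectives and $1/(6.82+2.63d)-\epsilon$ in general. Its summary has $\tilde{\mathcal O}(k+r)$ elements, a size they describe as near-optimal.

The usual argument for this optimality is that a summary must hold one solution and outlast $r$ deletions. That argument concerns constant ratios, so it leaves room for smaller summaries at ratio $1/d$. It also counts only elements, although each element has $d$ weights and the second stage relies on them to respect the budgets. Two questions follow. How small can a summary be at ratio $\Theta(1/d)$? How much information about the weights does a better ratio require?

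### Contribution

We measure summaries in bits. The table lists our bounds for ratio $1/\alpha$ up to polylogarithmic factors. The lower bounds assume $k\ge C\alpha\log 2d$ and $r\ge C\alpha^2\log 2d$. The first two upper bounds assume $C\log 2k\le\alpha\le d$ and take exponential time.

| Adversary | Bits necessary | Matched by |
|---|---|---|
| Adaptive | $(k+rd)/\alpha$ | A deterministic offline algorithm with exact budgets |
| Oblivious | $k/\alpha+rd/\alpha^2$ | An offline algorithm, for small weights or budgets $(1+\epsilon)B$ with fixed $\epsilon$ |
| Oblivious, $\alpha=\Theta(d)$ | $(k+r)/d$ | A single-pass algorithm with exact budgets |

- **Lower bounds.** They hold for $f(S)=|S|$, even offline, with unlimited computation and doubled budgets. For large $k\le r$, summaries of $\tilde{\mathcal O}(k+r)$ bits therefore cannot beat ratio $\tilde{\mathcal O}(1/d)$ against an adaptive adversary, or $\tilde{\mathcal O}(1/\sqrt d)$ against an oblivious one.
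- **Compression of knapsack constraints.** Our main technical result concerns any $d$ knapsacks on $v$ elements. It gives a string of $\tilde{\mathcal O}(v+vd/\alpha)$ bits that certifies, inside every feasible set, a feasible subset containing an $\tilde\Omega(1/\alpha)$ fraction of its elements. No slack in the budgets is needed.
- **The optimal size at ratio $\Theta(1/d)$.** At a constant-factor cost in the ratio, the summary of Cui, Han, and Huang can be shrunk by a factor of about $d$ in elements and $d^2$ in bits. By the lower bound, the saving in bits is the best possible.

All our algorithms allow non-monotone objectives. One case remains open. For an oblivious adversary, arbitrary weights, exact budgets and $\alpha\ll d$, we only locate the term depending on $r$ between $rd/\alpha^2$ and $rd/\alpha$.

## Related Work

### Space Bounds for Knapsack and Packing Problems

Yu, Xu, and Cui (2018) give a streaming ratio of $1/(1+2d)-\epsilon$ for monotone objectives. For one knapsack, Hajiaghayi, Mittal, and Monemizadeh (2026) reach the optimal $1/2-\epsilon$. Ganguly and Sohler (2009) give streaming upper and lower bounds for additive objectives under $d$ knapsacks.

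The closest trade-offs we know concern other streaming problems. Approximating independent set within $\alpha$ takes $\tilde\Theta(n^2/\alpha^2)$ bits (Halldórsson et al. 2012). For set cover, finding a solution takes $\tilde\Theta(mn/\alpha)$ bits and estimating its size takes $\tilde\Theta(mn/\alpha^2)$ (Assadi, Khanna, and Li 2016). Those lower bounds use input that arrives after the algorithm has compressed what it saw. In ours, the algorithm sees the entire instance and only the deletions come later.

### Deletion-Robust Submodular Maximization

Oblivious deletions were studied by Kazemi, Zadimoghaddam, and Karbasi (2018), Dütting et al. (2022), and Zhang, Tatti, and Gionis (2022). Adaptive deletions were studied by Mitrović et al. (2017) and, under knapsacks, by Avdiukhin et al. (2019). The latter note the $\Omega(k+r)$ bound on stored elements for constant ratios. Feldman et al. (2020) connect robust summaries to one-way communication under a cardinality constraint. We know of no earlier lower bound for RSK summaries that grows with $d$.

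We borrow several ideas. Disjoint buckets of geometric sizes appear in Mitrović et al. (2017). Representing an element by its largest weight appears in Yu, Xu, and Cui (2018). Lemma 1 is the Occam argument of Blumer et al. (1987). Our compression scheme draws on container fingerprints (Kleitman and Winston 1982; Campos and Samotij 2024), constraint sampling (Clarkson 1995), and the combination of minimax with majority voting in sample compression (Moran and Yehudayoff 2016).

## Problem Statement

The ground set is $\mathcal N=[n]$. The objective $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular with $f(\emptyset)=0$. Element $u$ has integer weights $c_1(u),\dots,c_d(u)\in[B]$. A set $S$ is *feasible* if $c_z(S)=\sum_{u\in S}c_z(u)\le B$ for every $z\in[d]$. A known number $k\le\min\{n,B\}$ bounds the size of feasible sets, and $r\ge1$ bounds the number of deletions. We write $\mathrm{OPT}(R)$ for the best value of a feasible set disjoint from $R$.

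**Definition 1 (Summary of $s$ bits).** The first stage reads the instance and writes a string of $s\ge1$ bits. The second stage receives this string, the parameters $n,d,B,k,r$, a set $R$ with $|R|\le r$, and a value oracle for $f$. It has no other access to the weights. It must always return a feasible set $T$ disjoint from $R$.

The algorithm has ratio $1/\alpha$ against an *oblivious* adversary if $\mathbb E f(T)\ge\mathrm{OPT}(R)/\alpha$ for every instance and every fixed $R$. It has this ratio against an *adaptive* adversary if, on every instance, with probability at least $1/2$ the first stage produces a summary for which the inequality holds for all $R$ at once.

Our lower bounds allow the two stages to share random bits for free. Our second stages query $f$ only on elements named in the summary.

Throughout, $C$ is a sufficiently large absolute constant, $\log$ has base two, and tildes hide factors polynomial in $\log(2ndB)$. Put
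$$b=\lceil2\log(24d)\rceil .$$
An instance has *small weights* if every weight is at most $B/b$.

We use the Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for a sum $X$ of independent $[0,1]$ variables and $t\ge6\,\mathbb EX$. We also use the following fact in both the lower and the upper bounds.

**Lemma 1.** *Let $G$ be a finite set, $\psi:G\to\mathbb R$ and $N>0$. Suppose each $g\in G$ survives a random experiment with probability at most $e^{-N\psi(g)}$. If $g^*$ is always a surviving member of $G$, then $\mathbb E\,\psi(g^*)\le(1+\ln|G|)/N$.*

*Proof.* A union bound gives $\Pr[\psi(g^*)\ge x]\le\min\{1,|G|e^{-Nx}\}$. Integrate over $x\ge0$. □

## Lower Bounds

In the hard instance, each knapsack charges heavily for a sparse random set of elements, and the survivors of the deletion form another random set. A short summary that approves many elements of a typical set of survivors would also approve many expensive elements of some knapsack.

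### The Hard Instance

Let $n=r$, so that any set can be the set of survivors, and let $f(S)=|S|$. Put
$$w=4\lceil60\alpha\rceil,\qquad m=bw,\qquad B=3m,\qquad t=6b,\qquad L=\Big\lfloor\frac{r}{8wm}\Big\rfloor .$$
Assume $k\ge C\alpha\log2d$ and $r\ge C\alpha^2\log2d$. Then $L\ge1$, and feasible sets have at most $3m\le k$ elements.

Let $A$ be a random set containing each element independently with probability $m/r$. For each knapsack $z$, draw $L$ independent copies of $A$ and *mark* their union. Set $c_z(u)=w$ if $u$ is marked in $z$, and $c_z(u)=1$ otherwise. The marks are independent, and each has probability at most $1/(8w)$. The weights are small.

We allow the algorithm to spend $2B$ in every knapsack. Its output still has at most $t$ marks in each. The first lemma shows that the optimum is much larger than $t$.

**Lemma 2.** *For $A$ independent of the instance, $\Pr[\mathrm{OPT}(\mathcal N\setminus A)<m/4]\le2e^{-m/8}$.*

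*Proof.* The lower-tail Chernoff bound gives $|A|\ge m/2$ except with probability $e^{-m/8}$. Take the first $m/2$ elements of $A$. Repeatedly remove $b$ elements that are all marked in a common knapsack. If this stops after fewer than $w/4$ removals, at least $m/4$ elements remain, and they cost at most $m/2+bw\le B$ in each knapsack.

Marks on disjoint sets are independent. Since $d\le2^{b/2}$, the probability of $w/4$ removals is at most
$$\left(d\binom{m/2}{b}(8w)^{-b}\right)^{w/4}\le\big(d\,(e/16)^b\big)^{w/4}\le e^{-m/4}.\qquad\square$$

Fix the shared random bits and those of the first stage. For a string $\sigma$, call a set *approved* if it is contained in some output that the second stage can produce from $\sigma$. Let $Y_\sigma(A)$ be the largest size of an approved subset of $A$, and define
$$\psi(\sigma)=-\ln\Pr_A[Y_\sigma(A)\le t].$$
The next two lemmas relate $\psi$ to the length of the summary and to the value of the output.

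**Lemma 3.** *The summary $\sigma^*$ of the random instance satisfies $\mathbb E\,\psi(\sigma^*)\le(s+1)/(dL)$.*

*Proof.* A string $\sigma$ can be the summary only if each of the $dL$ copies of $A$ used for marking has $Y_\sigma\le t$. Otherwise some output would cost more than $2B$. For a fixed $\sigma$, this condition has probability $e^{-dL\psi(\sigma)}$. Apply Lemma 1 to the $2^s$ strings. □

**Lemma 4.** *Every string $\sigma$ satisfies $\mathbb E_A Y_\sigma(A)\le4t\big(1+2\psi(\sigma)(1+\ln r)\big)$.*

*Proof.* For an integer $j\ge1$, obtain $A_j$ by keeping each element of $A$ with probability $1/j$. The union of $j$ independent copies of $A_j$ is stochastically dominated by $A$. Hence $\Pr[Y_\sigma(A_j)\le t]^j\ge e^{-\psi(\sigma)}$, which gives $\Pr[Y_\sigma(A_j)>t]\le\psi(\sigma)/j$.

If $A$ contains an approved set of size at least $4jt$, then by Chebyshev's inequality more than $t$ of its elements are kept with probability at least $1/2$. Thus $\Pr[Y_\sigma(A)\ge4jt]\le2\psi(\sigma)/j$. Sum over $1\le j\le r$. □

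Combining Lemmas 2–4 gives both lower bounds.

**Theorem 1.** *Let $\alpha\ge1$, $k\ge C\alpha\log2d$ and $r\ge C\alpha^2\log2d$. Any algorithm with ratio $1/\alpha$ needs*
$$s=\Omega\Big(\frac k\alpha+\frac{rd}{\alpha^2\log(2d)\log r}\Big)$$
*bits against an oblivious adversary, and $s=\Omega((k+rd)/\alpha)$ bits against an adaptive one. This holds for $f(S)=|S|$ and small weights, even if the output may cost $2B$ in every knapsack.*

*Proof.* Against an oblivious adversary, take $R=\mathcal N\setminus A$. The output has at most $Y_{\sigma^*}(A)$ elements, while Lemma 2 gives $\mathbb E\,\mathrm{OPT}(R)\ge m/5$. So $\mathbb E Y_{\sigma^*}(A)\ge m/(5\alpha)\ge8t$. Lemmas 3 and 4 now yield
$$s+1\ge\frac{dL}{2(1+\ln r)},$$
which is the term involving $r$.

Against an adaptive adversary, call the instance *typical* if $\Pr_A[\mathrm{OPT}(\mathcal N\setminus A)<m/4]<e^{-m/20}$. By Lemma 2 and Markov's inequality, it is typical with probability at least $3/4$. If it is typical and $\psi(\sigma^*)\le m/20$, then some $A$ has both $Y_{\sigma^*}(A)\le t$ and optimum at least $m/4>\alpha t$. The summary fails for that $A$.

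The summary succeeds with probability at least $1/2$, so $\psi(\sigma^*)>m/20$ with probability at least $1/4$. Lemma 3 gives $s+1\ge dLm/80=\Omega(rd/\alpha)$.

For the term $k/\alpha$, use a second instance with $n=B=k$ and $R=\emptyset$. Each element independently has all weights $1$ or all weights $\lfloor k/b\rfloor$, with equal probability. The expected optimum is at least $k/2$. An output has at most $4b$ elements of the second kind, and a fixed set $T$ has this property with probability at most $2^{4b}(3/4)^{|T|}$. After fixing all random bits, Lemma 1 gives $\mathbb E|T|=\mathcal O(s+b)$. Either guarantee requires $\mathbb E|T|\ge k/(4\alpha)$, so $s=\Omega(k/\alpha)$. □

**Corollary 1.** *Let $Cd\log2d\le k\le r$ and $r\ge Cd^2\log2d$. Summaries of $\tilde{\mathcal O}(k+r)$ bits have ratio $\tilde{\mathcal O}(1/\sqrt d)$ against an oblivious adversary and $\tilde{\mathcal O}(1/d)$ against an adaptive one.*

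## Algorithms

We first match the adaptive bound. The difficulty comes from knapsacks that are almost filled by a few elements. Feasibility then depends on the exact values of much smaller weights, so we cannot round them up. We also cannot afford to store them all.

Our summary instead lists some feasible sets. Naming one set constrains all $d$ knapsacks at once. Together with about a $1/\alpha$ fraction of the true weights, these examples let the second stage deduce enough valid inequalities.

### Algorithm Design

The algorithm has a parameter $\alpha\ge1$, which we rescale by a polylogarithmic factor at the end. Put $\Lambda=\lceil\log(256ndB)\rceil$ and
$$p=\frac1\alpha,\qquad \ell=4\Lambda^2,\qquad w_0=4\Lambda\ell,\qquad \beta=128\ell\alpha,\qquad q=\frac1{16\beta w_0}=\frac{p}{2^{11}\ell w_0}.$$
For a nonempty set $P$, let $\theta(P)=\min_{\emptyset\ne T\subseteq P}f(T)/|T|$.

> **Algorithm 1: Summary**
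> 1. For each power of two $m$ with $2r\le m\le k$, find a feasible $m$-set $P_m$ maximizing $\theta$, if one exists. Store the names of $\max\{2r,\lceil m/\alpha\rceil\}$ of its elements.
> 2. For each power of two $m\le k$ with $m<2r$, let $h=\lceil m/2\rceil$. Choose $\lceil2r/h\rceil$ feasible $h$-sets in turn, each maximizing $\theta$ among those disjoint from the earlier choices for this $m$. Stop early if none exists. Store the union $V$ of all sets chosen in this step.
> 3. If $\alpha<16\Lambda^2$, store all weights on $V$. Otherwise, for each power of two $m$ with $1/q\le m\le|V|$, store the encoding at scale $m$ described below.

> **Algorithm 2: Recovery**
> 1. The candidates are the subsets of each stored part of a set $P_m$, the singletons of $V$, and the sets certified at some scale. If all weights on $V$ were stored, every feasible subset of $V$ counts as certified.
> 2. Return the most valuable candidate disjoint from $R$.

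We now fix a scale $m$, with $\alpha\ge16\Lambda^2$, and describe its encoding.

**Stored weights.** A weight is *large* if it exceeds $\alpha B/m$. Let $V_m$ consist of the elements of $V$ with at most $d/\alpha$ large weights. We store $V_m$ and the positions and values of its large weights. Let $\mathcal S$ be the family of feasible $m$-subsets of $V_m$. If it is empty, we skip this scale.

Let $K_z=\{u\in V_m:c_z(u)>B/w_0\}$. Since $m\ge\alpha w_0$, the weights $c_z$ on $K_z$ are large and hence stored. Each $S\in\mathcal S$ has fewer than $w_0$ elements in $K_z$.

**Statements.** Let $W$ be the set of numbers $w_0,2w_0,4w_0,\dots$ below $4m$. Then $|W|<\Lambda$ and $\max W\ge2m$. A *statement* is a triple $\tau=(H,u,w)$ with $H\subseteq V_m$, $|H|<\Lambda$, $u\in V_m\setminus H$ and $w\in W$. It represents the inequality
$$\tau(x):=x(H)+w\,x(u)\le B .$$
There are at most $2^{\Lambda^2}$ statements, and at most $2^{\Lambda^2}$ triples $(z,H,w)$.

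**Tests.** A *test* consists of a set $S\in\mathcal S$ and subsets $S^w\subseteq S$ for $w\in W$. A vector $x\in\{0,\dots,B\}^{V_m}$ *fails* the test if, for some $H\subseteq S$ and some $w$, it violates $(H,u,w)$ for at least $\ell$ elements $u\in S^w\setminus H$. Failure persists when $x$ increases, and it is witnessed by at most $2\ell$ coordinates. A test is *valid* if all of $c_1,\dots,c_d$ pass it.

**Hints.** Put
$$M=1+p|V|\Lambda^2,\qquad N=\lceil2^{12}w_0^2dM/m\rceil,\qquad \kappa'=\lceil16M\rceil,\qquad \kappa=4\ell\kappa' .$$
A *hint* consists of $N$ valid tests and, for each $z$, a set $Q_z\subseteq V_m$ of size at most $\kappa\Lambda$ together with the weights $c_z$ on it. Since $\alpha\le m\le|V|$, a hint takes $\tilde{\mathcal O}(|V|+|V|d/\alpha)$ bits.

**Guesses.** Write $\vee$ for the coordinatewise maximum, and $x|_Q$ for the vector $x$ with all coordinates outside $Q$ set to zero. Given a hint and a knapsack $z$, call $g\in\{0,\dots,B\}^{V_m}$ *$Q$-admissible* if $g\vee c_z|_{K_z\cup Q}$ passes all $N$ tests. The zero vector is always admissible.

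A *price vector* $y$ has coordinates in $\{0,1\}\cup W$. Let $G_y$ be the set of vectors in $\{0,\dots,B\}^{V_m}$ that vanish wherever $y$ does. Let $g_z^y$ be the $Q_z$-admissible member of $G_y$ maximizing $y\cdot g$, with ties broken lexicographically. The *guess* for $c_z$ is
$$x_z^y=g_z^y\vee c_z|_{K_z}.$$

We draw $y$ at random. Each coordinate independently takes each nonzero value with probability $p$, and is zero otherwise. Then
$$\mathbb E_y[1+\ln|G_y|]\le M.\tag{1}$$
For $\tau=(H,u,w)$, let $e_\tau=(H\cup\{u\})\setminus K_z$. Let $y^\tau$ be $y$ with its coordinates on $e_\tau$ overwritten by the coefficients of $\tau$.

**Certification.** The encoding contains a list of $\mathcal O(\Lambda^2)$ hints, chosen after Lemma 7. A statement with $H\ne\emptyset$ is *accepted* for $z$ if $\Pr_y[\tau(x_z^{y^\tau})>B]$, averaged over the list, is at most $1/2$. A statement $(\emptyset,u,w)$ is accepted if it follows from the stored value of $c_z(u)$ or, when that weight is not large, from $c_z(u)\le\alpha B/m$. All other statements are *rejected*.

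A set $T\subseteq V_m$ is *certified for $z$* if every nonnegative vector $x$ satisfying the statements accepted for $z$ has $x(T)\le B$. It is *certified* if this holds for every $z$. The second stage can decide this from the encoding. Subsets of certified sets are certified.

### Theoretical Analysis

We first reduce the objective to counting elements. Order any set $O$, and let $\mu_u$ be the marginal value of $u$ with respect to its predecessors. Submodularity gives
$$\sum_{u\in O}\mu_u=f(O),\qquad f(T)\ge\sum_{u\in T}\mu_u\quad\text{for all }T\subseteq O.\tag{2}$$

**Lemma 5.** *Let $|R|\le r$ and $\gamma=\mathrm{OPT}(R)/(4\log2k)>0$. Either some $P_m$ has $m\,\theta(P_m)\ge\gamma$, or some feasible $P\subseteq V\setminus R$ has $|P|\,\theta(P)\ge\gamma$.*

*Proof.* Let $O$ be optimal after deleting $R$, and sort its marginals as $\mu_{(1)}\ge\mu_{(2)}\ge\cdots$. Then $f(O)\le\sum_m m\max\{\mu_{(m)},0\}$, where $m$ runs over the powers of two up to $|O|$. By (2), for some such $m$, the set $P^*$ of the top $m$ elements satisfies $m\,\theta(P^*)\ge4\gamma$.

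If $m\ge2r$, the first alternative holds. Otherwise, consider Step 2 for this $m$. If at least $h$ elements of $P^*$ were chosen, they form the required $P$. If not, at least $h$ elements of $P^*$ stayed available throughout. All $\lceil2r/h\rceil$ sets were then found, and each has $\theta\ge\theta(P^*)$. One of them loses at most $h/2$ elements to $R$, so at least $m/4$ of its elements survive. □

It remains to find a large certified subset of every feasible set. Fix a scale $m$. Say that $x$ *overloads* $S\in\mathcal S$ if, for some $H\subseteq S$ and some $w$, it violates $(H,u,w)$ for at least $8\ell w$ elements $u\in S\setminus H$. Tests detect overloads.

**Lemma 6.** *For each $S\in\mathcal S$ there is a random valid test that each vector overloading $S$ fails with probability at least $1/2$.*

*Proof.* Put each element of $S$ in $S^w$ independently with probability $1/w$. Since $S$ is feasible, for each $(z,H,w)$ with $H\subseteq S$, fewer than $w$ elements $u\in S\setminus H$ have $c_z(u)>(B-c_z(H))/w$. The test is therefore invalid with probability at most $2^{\Lambda^2}/\ell!\le1/4$. By Chebyshev's inequality, an overloading vector fails it with probability at least $3/4$. Whenever the test is invalid, replace every $S^w$ by $\emptyset$. □

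The next lemma is the core of the argument. It gives guesses that rarely overload a feasible set and rarely underestimate the left side of a statement.

**Lemma 7.** *There is a distribution $\Pi$ on hints such that, with probabilities taken over $\Pi$ and $y$,*
$$\sum_{z\in[d]}\Pr[x_z^y\text{ overloads }S]\le\frac{m}{2^{11}w_0^2}\qquad\text{for all }S\in\mathcal S,\tag{3}$$
$$\Pr\big[\tau(x_z^{y^\tau})<\tau(c_z)\big]\le\frac14\qquad\text{for all }z\text{ and }\tau.\tag{4}$$

*Proof.* There are finitely many hints. By the minimax theorem, it suffices to satisfy each nonnegative combination of these inequalities. So fix a distribution $D$ on $\mathcal S$ and distributions $\nu_1,\dots,\nu_d$ on statements. We construct a random hint that satisfies (3) on average over $S\sim D$, and (4) on average over $\tau\sim\nu_z$ for each $z$.

Draw $N$ sets independently from $D$, each with its test from Lemma 6. For each $z$, draw $\kappa$ statements independently from $\nu_z$. Let $e_1,\dots,e_\kappa$ be their sets $e_\tau$, and let $Q_z=\bigcup_ie_i$. We now fix $z$ and drop it from the notation.

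*Overloads.* Fix $y$. For $g\in G_y$, let $\psi(g)=\frac12\Pr_{S\sim D}[g\vee c|_K\text{ overloads }S]$. The vector $g\vee c|_K$ passes all tests with probability at most $e^{-N\psi(g)}$, and it does pass when $g=g^y$. By Lemma 1 and (1), $x^y$ overloads a fresh $S\sim D$ with probability at most $2M/N$. Summing over $z$ gives (3).

*Stability.* Fix $y$ and the tests. Draw a fresh $\tau\sim\nu$ and put $e=e_\tau$. Let $F$ be the event that $g^y$ is not $(Q\cup e)$-admissible. Let $Q'$ be the union of the first $\kappa-\kappa'$ sets $e_i$, and let $F'$ be the event that the same vector $g^y$ is not $(Q'\cup e)$-admissible.

A failed test has a witness with at most $2\ell$ coordinates, so it needs at most $2\ell$ of the sets $e_i$. Permuting these sets at random changes neither their joint distribution nor $g^y$. With probability at least $1-2\ell\kappa'/\kappa=1/2$, none of the needed sets lands among the last $\kappa'$. Hence $\Pr[F]\le2\Pr[F']$.

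Now condition on $Q'$, and let $\psi(g)=\Pr_e[g\text{ is not }(Q'\cup e)\text{-admissible}]$. The vector $g^y$ is $(Q'\cup e_i)$-admissible for each of the last $\kappa'$ independent sets $e_i$. A fixed $g$ has this property with probability at most $\exp(-\kappa'\psi(g))$. Applying Lemma 1 and averaging with (1) gives $\Pr[F]\le2M/\kappa'\le1/8$.

*Comparing two optima.* The vector $y$ vanishes on $e$ except with probability $\Lambda^2p\le1/16$. Suppose it does and $F$ does not occur. Write $g=g^y$ and $g'=g^{y^\tau}$. Then $g+c|_e$ is a $Q$-admissible member of $G_{y^\tau}$, so optimality of $g'$ gives
$$y\cdot g'+\tau(g'|_e)\ \ge\ y\cdot g+\tau(c|_e).$$
The restriction of $g'$ to the support of $y$ is also $Q$-admissible, so optimality of $g$ gives $y\cdot g'\le y\cdot g$. Therefore $\tau(g'|_e)\ge\tau(c|_e)$.

The other coordinates of $\tau$ lie in $K$, where the guess is at least $c$. Thus $\tau(x^{y^\tau})\ge\tau(c)$, which proves (4). □

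We can now choose the list of hints. Let $\pi_z(\tau)=\Pr_{\Pi,y}[\tau(x_z^{y^\tau})>B]$. By Hoeffding's inequality and a union bound, some list of $\mathcal O(\Lambda^2)$ hints estimates every $\pi_z(\tau)$ with error below $1/4$. We store such a list.

If $\tau(c_z)>B$, then (4) gives $\pi_z(\tau)\ge3/4$. The list therefore has two properties:

- Every accepted statement holds for $c_z$, so every certified set is feasible.
- Every rejected statement with $H\ne\emptyset$ has $\pi_z(\tau)\ge1/4$.

Next we show that enough statements are accepted. Fix $S\in\mathcal S$ and a knapsack $z$. For $H\subseteq S$ with $|H|<\Lambda$, define
$$U_w(H)=\{u\in S\setminus H:(H,u,w)\text{ is rejected for }z\}.$$
Call $H$ *good* if $|U_w(H)|\le\beta w$ for all $w\in W$, and *bad* otherwise.

The empty set is good. For $w\le m/\alpha$, the set $U_w(\emptyset)=\{u\in S:c_z(u)>B/w\}$ has fewer than $w$ elements. For larger $w$, we have $m\le\beta w$. Note also that $U_{w_0}(\emptyset)=S\cap K_z$.

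Build a tree whose nodes are sequences of distinct elements, which we also treat as sets. The root is empty. A good node $H$ has one child for each $u\in U_{w_0}(H)$, obtained by appending $u$. Bad nodes and nodes of depth $\Lambda$ have no children. The tree has at most $2^{\Lambda^2}$ nodes.

Let $T$ contain each element of $S$ independently with probability $q$. Say that $z$ is *blocked* if $T$ contains a bad node of its tree.

**Lemma 8.** *Let $o_z=\Pr_{\Pi,y}[x_z^y\text{ overloads }S]$. Then*
$$\Pr[z\text{ is blocked}]\le128q\big(2w_0o_z+2^{-2\Lambda^2}\big).$$

*Proof.* Let $I$ indicate that $x_z^y$ overloads $S$. For a node $H$, let $E_H$ be the event that $y$ equals $1$ on $H\setminus K_z$.

Suppose $H$ is bad, with $|U_w(H)|>\beta w$. Put $U=U_w(H)\setminus K_z$ and $\mu=p|U|$. Then $\mu\ge p\beta w/2=64\ell w$. Let $Z$ count the elements $u\in U$ for which $y(u)=w$ and $x_z^y$ violates $(H,u,w)$.

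Conditioned on $E_H$ and $y(u)=w$, the price vector is distributed as $y^{(H,u,w)}$. Since these statements are rejected, $\mathbb E[Z\mid E_H]\ge\mu/4$. Also, $Z$ is at most a binomial variable of mean $\mu$, so $\mathbb E[Z^2\mid E_H]\le2\mu^2$. By the Paley–Zygmund inequality, $Z\ge\mu/8\ge8\ell w$ with conditional probability at least $1/128$. Hence $\mathbb E[I\mid E_H]\ge1/128$.

The first element of every nonempty node lies in $K_z$, so $\Pr[E_H]\ge p^{|H|-1}$. It follows that
$$\Pr[z\text{ is blocked}]\le\sum_{H\text{ bad}}q^{|H|}\le128q\,\mathbb E[I\,\Xi],\qquad\text{where }\Xi=\sum_{H\ne\emptyset}(q/p)^{|H|-1}\mathbf 1_{E_H}.$$
Both sums run over nodes of the tree.

A node has at most $\beta w_0$ children. In expectation, at most $128\ell w_0$ of them append an element of price $1$. By Chernoff and a union bound, except with probability $2^{\Lambda^2-\ell}$, every node has at most $768\ell w_0+w_0\le p/(2q)$ children whose new element has price $1$ or lies in $K_z$. The root has fewer than $w_0$ children, so in that case $\Xi\le2w_0$.

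In all cases $\Xi\le2^{\Lambda^2}$. Thus $\mathbb E[I\,\Xi]\le2w_0o_z+2^{2\Lambda^2-\ell}$, and the lemma follows. □

A blocked knapsack can be repaired by dropping the few elements of $S\cap K_z$. By (3), these repairs remove only a small part of $T$.

**Lemma 9.** *Every $S\in\mathcal S$ contains a certified set of size at least $qm/2$.*

*Proof.* Call $T$ *regular* if the following hold for every $z$:

1. $T$ contains no node of depth $\Lambda$.
2. $|T\cap U_w(H)|\le w/(4\Lambda)$ for every good $H$ and every $w\in W$.

The first condition fails with probability at most $d(q\beta w_0)^\Lambda=d\,16^{-\Lambda}$. In the second, each mean is at most $q\beta w\le w/(24\Lambda)$, and $w/(4\Lambda)\ge\ell$. By Chernoff, it fails with probability at most $2^{\Lambda^2-\ell}$. So $T$ is regular except with probability $2^{-2\Lambda}$.

Obtain $T'$ from $T$ by removing $S\cap K_z$ for every blocked $z$. We claim that $T'$ is certified when $T$ is regular.

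Fix $z$. If it is blocked, put $X=T'$ and $H=\emptyset$. Otherwise put $X=T$, walk down from the root as long as some child is contained in $T$, and let $H$ be the last node reached. In both cases $H\subseteq X$ is good and $X\cap U_{w_0}(H)=\emptyset$.

Let $x\ge0$ satisfy the statements accepted for $z$, and put $\Delta=B-x(H)$. Since $m\ge1/q>\beta w_0+\Lambda$, some statement $(H,u,w_0)$ is accepted, so $\Delta\ge0$. For $u\in X\setminus H$, let $w(u)$ be the largest $w$ for which $(H,u,w)$ is accepted. Then $x(u)\le\Delta/w(u)$.

For $w<\max W$, the elements with $w(u)=w$ lie in $T\cap U_{2w}(H)$, so there are at most $w/(2\Lambda)$ of them. Hence
$$x(X\setminus H)\le\Delta\Big(\frac{|W|}{2\Lambda}+\frac m{\max W}\Big)\le\Delta .$$
So $X$ is certified for $z$, and so is its subset $T'$. This proves the claim.

By Lemma 8 and (3), the expected number of removed elements is at most
$$256qw_0^2\sum_zo_z+128qw_0d\,2^{-2\Lambda^2}\le qm/4 .$$
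Irregular outcomes contribute at most $m2^{-2\Lambda}\le1/4\le qm/4$ to $\mathbb E|T|=qm$. Some regular outcome therefore has $|T'|\ge qm/2$. □

Putting the scales together gives the compression theorem.

**Theorem 2.** *For every $V\subseteq\mathcal N$ and $\alpha\ge1$, there is a string of $\tilde{\mathcal O}(|V|+|V|d/\alpha)$ bits that determines a family of feasible sets with the following property. Every nonempty feasible $P\subseteq V$ contains a member of size $\Omega(|P|/(\alpha\Lambda^5))$.*

*Proof.* Store $V$ and apply Step 3 of Algorithm 1. Take the certified sets and the singletons. If $\alpha<16\Lambda^2$, all weights are stored and the claim is immediate. Otherwise there are $\mathcal O(\Lambda)$ scales, each within the stated size.

If $|P|<4/q=\mathcal O(\alpha\Lambda^5)$, a singleton suffices. Otherwise choose a power of two $m\in(|P|/4,|P|/2]$. Each knapsack has fewer than $m/\alpha$ large weights on $P$, so fewer than $m$ elements of $P$ lie outside $V_m$. Hence $P$ contains a member of $\mathcal S$, and Lemma 9 applies. □

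**Theorem 3.** *For $C\log2k\le\alpha\le d$, there is a deterministic offline algorithm, with unrestricted running time, that has ratio $1/\alpha$ against an adaptive adversary and a summary of $\tilde{\mathcal O}((k+rd)/\alpha)$ bits.*

*Proof.* Run Algorithms 1–2 with parameter $\alpha'=\max\{1,\alpha/(C\Lambda^6)\}$. Step 2 gives $|V|\le3r\log2k$. The summary has $\tilde{\mathcal O}(k/\alpha+r+rd/\alpha)$ bits, and $r\le rd/\alpha$.

Fix any $R$ and apply Lemma 5. In its first case, at least $m/(2\alpha')$ stored elements of $P_m$ survive, and their value is at least $\gamma/(2\alpha')$. In its second case, Theorem 2 and the definition of $\theta$ give a candidate of value $\Omega(\gamma/(\alpha'\Lambda^5))$. When $\alpha'=1$, all weights on $V$ are stored and $P$ itself is a candidate. In each case the value is at least $\mathrm{OPT}(R)/\alpha$. □

### Smaller Summaries Against an Oblivious Adversary

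An oblivious adversary cannot target a random sample. If the budgets leave some slack, sampling elements and rounding weights each save a factor $\alpha$, while together they cost only one factor $\alpha$ in value.

**Theorem 4.** *Let $C\log2k\le\alpha\le\min\{d,r\}$ and $0<\epsilon\le1$. There is an offline algorithm, with unrestricted running time, that has ratio $1/\alpha$ against an oblivious adversary, stores $\tilde{\mathcal O}(k/\alpha+rd/(\epsilon\alpha^2))$ bits, and always spends at most $(1+\epsilon)B$ in each knapsack. For small weights, $\tilde{\mathcal O}(k/\alpha+rd/\alpha^2)$ bits suffice with exact budgets.*

*Proof.* We obtain ratio $\Omega(1/(\alpha\log2k))$, and the theorem follows by rescaling $\alpha$.

Compute $V$ and the sets $P_m$ as in Algorithm 1. Store a uniformly random $\lceil m/\alpha\rceil$-subset of each $P_m$. In expectation, at least $m/(2\alpha)$ of these elements survive. This handles the first case of Lemma 5.

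Sample each element of $V$ independently with probability $1/(4\alpha)$. Discard the sample if it has more than $1+|V|/\alpha$ elements. For each sampled element, store its $j=\min\{d,\lceil d/(\epsilon\alpha)\rceil\}$ largest weights and their positions. These choices give the stated size.

Round the other weights of $u$ up to its $j$-th largest weight $\delta(u)$, and put $\delta(u)=0$ if $j=d$. The second stage accepts any set of sampled elements whose rounded costs are at most $(1+\epsilon)B$. All singletons qualify. It returns the best surviving set among these and the subsets of each stored part of a set $P_m$.

Let $P$ be the set from the second case of Lemma 5, and let $T$ be its sampled part. The weights on $P$ total at most $dB$, so $\sum_{u\in P}\delta(u)\le\epsilon\alpha B$. Condition on $u\in T$. By Markov's inequality, with probability at least $1/2$ the sample is kept and $\sum_{v\in T\setminus\{u\}}\delta(v)\le\epsilon B$.

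In that event both $\{u\}$ and $T\setminus\{u\}$ are accepted, so the output has value at least $\theta(P)|T|/2$. Summing over $u\in P$ gives expected value at least $\theta(P)|P|/(16\alpha)$.

For small weights, consider keeping each element of $P$ with probability $1/12$. By Chernoff, some cost exceeds $B/2$ with probability at most $d2^{-b/2}\le1/24$. Hence some subset of $P$ has size at least $|P|/24$ and all costs at most $B/2$. Apply the argument above to that subset with $\epsilon=1/2$, accepting only rounded costs up to $B$. □

At ratio $\Theta(1/d)$, neither slack nor offline access is needed. We use the case $d=1$ of Cui, Han, and Huang (2024, Corollary 1 and Theorem 2), with their $\epsilon$ a small constant. It is a single-pass algorithm for nonnegative submodular objectives that has a constant ratio against an oblivious adversary and keeps $\mathcal O((k+r)\log2B)$ elements. Its second stage uses $R$ only to discard stored elements, and always returns a feasible set.

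**Theorem 5.** *There is a single-pass algorithm with ratio $\Omega(1/d)$ against an oblivious adversary that meets all budgets exactly and keeps $\mathcal O((1+(k+r)/d)\log2B)$ elements, with one weight each. Its summary has $\tilde{\mathcal O}(1+(k+r)/d)$ bits.*

*Proof.* Give each element the single weight
$$c'(u)=\max\Big\{\max_zc_z(u),\ \min\{B,\lceil dB/k\rceil\}\Big\}.$$
A set with $c'(S)\le B$ is feasible and has at most $\max\{1,k/d\}$ elements. Conversely, every feasible set $O$ has $c'(O)\le3dB$.

Keep each arriving element independently with probability $1/(8d)$. Feed the kept elements to the single-knapsack algorithm with robustness parameter $r'=\lceil r/d\rceil$. This gives the size bound, since that algorithm's thresholds can be recomputed from its stored elements through the oracle.

Let $O$ be optimal after deleting $R$. Let $T$ consist of the kept elements of $O$ whose marginals $\mu_u$ in (2) are positive. Condition on $u\in T$. By Markov's inequality, $c'(T\setminus\{u\})>B$ with probability at most $3/8$, and more than $r'$ elements of $R$ are kept with probability at most $1/8$.

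If neither happens, the single-knapsack guarantee applies and $T$ splits into two $c'$-feasible sets. By (2), one of them has value at least $\frac12\sum_{v\in T}\mu_v$. Summing over $u$, the expected output value is at least $f(O)/(32d)$ times the constant ratio of the single-knapsack algorithm. □

Theorems 1 and 5 together determine how far the summary of Cui, Han, and Huang can be compressed.

**Corollary 2.** *For a sufficiently small constant $c>0$, and for $k\ge Cd\log2d$ and $r\ge Cd^2\log2d$ with $C$ sufficiently large in terms of $c$, the smallest summary achieving ratio $c/d$ against an oblivious adversary has $\tilde\Theta((k+r)/d)$ bits. This holds both offline and in a single pass.*
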